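# On the inapproximability of the nearest neighbor interchange distance under the planted CSP hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that no polynomial-time algorithm approximates the *Nearest Neighbor Interchange* (NNI) distance between two phylogenies of $n$ taxa within a constant factor, provided that some planted Boolean constraint satisfaction problem with $r$ variables and $r^{1+\gamma}$ constraints is hard for polynomial-size circuits. If such a problem is hard for circuits of some quasi-polynomial size, then a factor $(\log n)^{\varepsilon}$ is excluded for some $\varepsilon>0$. The same conclusions hold for the distance generated by the Kullback–Leibler divergence of balanced minimum evolution, which we prove to be within a constant factor of the NNI distance.

*Keywords:* Phylogenetics; Nearest neighbor interchange; Balanced minimum evolution; Kullback–Leibler divergence; Hardness of approximation

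## 1. Introduction

Consider two *phylogenies* $T$ and $T'$ of a set $\Gamma$ of $n\ge 3$ taxa, i.e., two unrooted binary trees whose leaves are labeled bijectively by $\Gamma$. Each internal edge of a phylogeny has two subtrees attached to either end. A *Nearest Neighbor Interchange* (NNI) exchanges a subtree at one end with a subtree at the other. The *NNI distance* $d(T,T')$ is the least number of such moves that turn $T$ into $T'$.

The distance was introduced by Robinson [14] in 1971, and NNI moves are a basic tool of local search for the *Balanced Minimum Evolution Problem* (BMEP) [7]. Computing $d$ is $\mathcal{NP}$-hard [5]. In 1996, Li, Tromp and Zhang [12] approximated it within a factor $O(\log n)$. DasGupta et al. [6] asked whether a constant factor is achievable. To our knowledge, the order of this ratio has not been improved, and arbitrary constant factors have not been excluded under any complexity assumption.

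Our starting point is the work of Catanzaro, Frohn and Pesenti [4], who expressed the BMEP length function through Kullback–Leibler divergences and derived efficiently computable lower bounds from this expression. Their formula yields a divergence between two phylogenies. We show in Section 3 that one NNI move costs exactly one bit of it, and that the least total divergence of a chain of phylogenies is within a constant factor of $d$. Moreover, the known $\Omega(n\log n)$ lower bound on the NNI distance is an entropy bound: almost all phylogenies contain too much information to be reached in fewer moves [12,16]. It is therefore natural to ask whether this bound, too, can be matched by an efficiently computable one.

This article gives a negative answer under a standard average-case hypothesis, stated precisely in Section 2. The hypothesis asks that *some* planted Boolean *Constraint Satisfaction Problem* (CSP), for instance noisy 3-XOR, be hard to tell from a random one at *some* polynomially superlinear number of constraints. We prove the following.

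- If the hypothesis holds for polynomial-size circuits, then $d$ has no polynomial-time constant-factor approximation.
- If it holds for circuits of some quasi-polynomial size, then $d$ has no polynomial-time $(\log n)^{\varepsilon}$-approximation, for some $\varepsilon>0$.

Both statements hold already for caterpillars, and for algorithms that only estimate the value of $d$ (Theorem 1). They are not $\mathcal{NP}$-hardness results, and the exponent $\varepsilon$ that we obtain is small. Section 7 closes the remaining gap to $\log n$ only under a different and less studied assumption on random permutations.

The principle that pseudorandom objects defeat efficient lower bounds comes from circuit complexity [10,13], and the use of random CSPs to prove inapproximability goes back to Feige [8]. The obstacle here is that $d=O(n\log n)$, so there is no room to simulate a pseudorandom generator by NNI moves. Instead, we show that a planted CSP factors an apparently random permutation into smaller random permutations of lower total entropy, and we iterate this saving. The next section collects the definitions and known results that we need.

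## 2. Notation and background

All logarithms are in base two. We write $\mathcal H$ for the entropy and $D_{KL}$ for the Kullback–Leibler divergence. Given a phylogeny $T$, we denote by $\tau_{ij}$ the number of edges between taxa $i\neq j$, and we set $p^T_{ij}=2^{1-\tau_{ij}}$. By Kraft's equality, $p_i^T=(p^T_{ij})_{j\ne i}$ is a probability distribution for each $i\in\Gamma$ [4]. A *split* of $T$ is the bipartition of $\Gamma$ induced by an edge, and we identify it with either of its sides.

We regard a rooted binary tree as a phylogeny by attaching an extra taxon to its root. The *caterpillar* of a list $a_1,\dots,a_m$ is the rooted tree $(\cdots((a_1,a_2),a_3),\dots,a_m)$. We use two elementary facts.

- **(F1)** A plane rooted binary tree with $m$ leaves is within $m$ NNI moves of the caterpillar of its left-to-right leaf list. Indeed, a rotation is an NNI move, and until the caterpillar is reached some rotation lengthens the leftmost path.
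- **(F2)** Deleting the same taxa from two phylogenies does not increase their distance. Indeed, two phylogenies one move apart have restrictions that are at most one move apart.

We also use the following result of Sleator, Tarjan and Thurston [16]; see also [12].

- **(F3)** There is an absolute constant $C$ such that any two phylogenies of $n$ taxa are at distance at most $Cn\log n$, and at most $2^{C(n+\delta)}$ phylogenies lie within distance $\delta$ of a given one.

We now recall the planted CSP model [9]. Fix an integer $k\ge2$, a real $\gamma>0$, and a non-uniform distribution $Q$ on $\{0,1\}^k$ whose $k$ one-bit marginals are uniform. An instance with $r$ variables has $\lceil r^{1+\gamma}\rceil$ constraints. Each constraint consists of an independent uniform $k$-tuple $(i_1,\dots,i_k)$ of distinct variables and of $k$ *signs* $s_1,\dots,s_k\in\{0,1\}$.

- In a *null* instance, all signs are independent and uniform.
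- In a *planted* instance, a hidden $x\in\{0,1\}^r$ is drawn uniformly. Each constraint receives an independent hidden *mask* $\mu\sim Q$, and its signs are $s_j=x_{i_j}+\mu_j \pmod 2$.

The *advantage* of a test is the absolute difference between its acceptance probabilities on the two distributions. The problem is *$S$-hard at $r$* if every Boolean circuit with at most $S$ gates has advantage less than $1/2$ on instances with $r$ variables.

**Hypothesis 1.** There exist $k,Q,\gamma$ such that, for every polynomial $P$, the problem is $P(r)$-hard at all sufficiently large $r$.

**Hypothesis 2.** There exist $k,Q,\gamma$ and $a>0$ such that the problem is $2^{(\log r)^{1+a}}$-hard at all sufficiently large $r$.

Since a test may ignore constraints, we assume that $\gamma\le1$.

**Example 1.** Let $k=3$, and let $Q$ be uniform on the vectors of even parity with probability $0.9$ and uniform on those of odd parity otherwise. This is noisy 3-XOR, also called sparse learning parity with noise. Its hardness is a customary cryptographic assumption [1,2], and the known polynomial-time algorithms need about $r^{3/2}$ constraints. Lower bounds for statistical algorithms [9] and for sum-of-squares refutations [11] support both hypotheses for every $\gamma<1/2$.

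We will use without further comment that random choices made independently of the input of a test can be fixed without reducing its advantage.

## 3. The NNI distance as a divergence minimization problem

In this section we relate the NNI distance to the BMEP. For two phylogenies $T$ and $T'$ with path-lengths $\tau$ and $\tau'$, define

$$\mathcal D(T\|T')=\sum_{i\in\Gamma}D_{KL}(p_i^T\|p_i^{T'})=\sum_{i\in\Gamma}\sum_{j\ne i}p^T_{ij}(\tau'_{ij}-\tau_{ij}).$$

If the input matrix of the BMEP is $\tau'$, then Eq. (17) of [4] says that the length of $T$ exceeds the optimum by $\mathcal D(T\|T')/2$. Let $\Delta(T,T')$ be the minimum of $\sum_h\mathcal D(T_{h-1}\|T_h)$ over all chains of phylogenies $T=T_0,\dots,T_s=T'$. The two distances compare as follows.

**Proposition 1.** *If $d(T,T')=1$, then $\mathcal D(T\|T')=1$. In general, $d(T,T')\le 21\,\mathcal D(T\|T')$. Consequently, $\Delta\le d\le 21\Delta$.*

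**Proof.** We use the circular orders of Semple and Steel [15]. Embed $T$ in the plane by choosing, independently and uniformly, a cyclic order of the edges at each internal vertex. In the resulting circular order of the taxa, $j$ follows $i$ with probability $p^T_{ij}$. Hence
$$\chi(X)=\sum_{i\in X,\ j\notin X}p^T_{ij}$$
is the expected number of maximal arcs formed by a nonempty proper subset $X$ of $\Gamma$. It equals $1$ if $X$ is a split of $T$. Both trees have $2n-3$ edges, so

$$\mathcal D(T\|T')=2\sum_{X\text{ split of }T'}(\chi(X)-1).\tag{1}$$

If $d(T,T')=1$, then exactly one split $X$ of $T'$ is not a split of $T$. Kraft's equality in the four subtrees around the modified edge gives $\chi(X)=\frac12+\frac12+\frac14+\frac14$. This proves the first claim.

Any $X$ that is not a split of $T$ crosses some split $Y$ of $T$, meaning that all four intersections of their sides are nonempty. Reflecting the subtree on $Y$ is an involution on the embeddings, and it turns an order in which $X$ is one arc into an order in which it is not. Thus $\chi(X)\ge 3/2$.

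We prove the second claim by induction on $n$, the case $n=3$ being trivial. Suppose first that $T$ and $T'$ share a nontrivial split. Replacing either side by a single taxon gives two smaller pairs of phylogenies. By (1) and Kraft's equality, their divergences sum to $\mathcal D(T\|T')$. Their distances sum to at least $d(T,T')$, so the induction hypothesis applies.

Otherwise, (1) gives $\mathcal D(T\|T')\ge n-3\ge n/4$. The expected $\tau'$-length of the random circular order is $\mathcal D(T\|T')+2(2n-3)$. Fix an order $i_1,\dots,i_n$ of at most this length. In $T'$, move $i_1$ towards $i_2$, one NNI move per edge, until they have a common neighbor. Treat this pair as a single leaf in the place of $i_2$, move it towards $i_3$, and so on. This produces a caterpillar in at most $\mathcal D(T\|T')+4n$ moves. By (F1), at most $n$ further moves produce $T$. Hence $d(T,T')\le \mathcal D(T\|T')+5n\le21\,\mathcal D(T\|T')$.

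The last claim follows from the first two and the triangle inequality for $d$. $\square$

## 4. On the cost of rearranging a list

In this section we identify some rearrangements that need few moves. A permutation $\pi$ of $[m]=\{1,\dots,m\}$ acts on a list of $m$ distinct items by sending the item in position $u$ to position $\pi(u)$. Its *cost* $c(\pi)$ is the NNI distance between the caterpillars of the list before and after the rearrangement, with $c(\pi)=0$ if $m\le 2$.

A *segment* is an interval of the list. The *direct sum* $\pi_1\oplus\dots\oplus\pi_s$ applies its *summands* to consecutive segments. A *shuffle* of consecutive segments interleaves them and preserves the order within each.

**Proposition 2.** *There is an absolute constant $C_0$ for which the following statements hold, where $m$ always denotes the length of the whole list.*

1. *$c(\pi^{-1})=c(\pi)$, $\ c(\pi'\pi)\le c(\pi')+c(\pi)$, and $c(\pi)\le C_0m\log m$.*
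2. *$c(\pi_1\oplus\dots\oplus\pi_s)\le\sum_i c(\pi_i)+2m$.*
3. *Cutting the list into $s$ segments and reordering them by a permutation $\pi$ of $[s]$ costs at most $c(\pi)+2m$.*
4. *A shuffle of $s$ segments costs at most $4sm$.*
5. *For any number of equal summands, $c(\pi\oplus\dots\oplus\pi)\le c(\pi)+42m$.*

Property 5 extends an idea of Li, Tromp and Zhang [12], who saved moves by merging two subtrees and sorting them together.

**Proof.**

1. This follows from (F3) and from the fact that $d$ is a metric invariant under relabeling.

2. By (F1), at most $m$ moves produce a caterpillar whose $s$ leaves are replaced by the caterpillars of the segments. Perform the moves for each $\pi_i$ inside the corresponding subtree, and apply (F1) again.

3. Proceed in the same way, but perform the moves for $\pi$ on the outer caterpillar.

4. For two segments, use (F1) to reach the tree $(A,B)$, where $A$ and $B$ are their caterpillars. Say that the last item of the target list is the last item $a$ of $A$. If $A=a$, we are done. If $A=(A',a)$, one move gives $((A',B),a)$, and we continue inside $(A',B)$. The cost is at most $2m$. For $s$ segments, merge them one at a time and use Property 2.

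5. We first show that passing from the row-by-row order of a rectangular array with $m$ entries to its column-by-column order costs at most $20m$. By (F2), we may pad both sides of the array to powers of two. Its size is then $2^h<4m$.

   Pass to the complete binary tree of depth $h$. The address of a leaf consists of its row bits followed by its column bits, so the task is to permute the $h$ address bits. Exchanging bits $i$ and $i+1$ takes three moves at each of the $2^{i-1}$ vertices of depth $i-1$:
   $$((A,B),(C,E))\to(A,(B,(C,E)))\to(A,(C,(B,E)))\to((A,C),(B,E)).$$
   For $j=h,h-1,\dots,2$, bring the correct bit to position $j$, using each exchange with $i<j$ at most once. This takes fewer than $\sum_{j\le h}3\cdot2^{j-1}<3\cdot 2^h$ moves. With the two uses of (F1), the total is at most $5\cdot2^h\le20m$.

   Now view the segments of the direct sum as rows. Pass to the column order, reorder the columns by $\pi$ using Property 3, and return to the row order. $\square$

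A caterpillar determines its list up to the order of the first two items. Therefore (F3) shows that at most $2^{O(m+\delta)}$ permutations of $[m]$ have cost at most $\delta$. In particular, if $\pi$ is uniform on a set of $2^{\Omega(m\log m)}$ permutations of $[m]$, then

$$c(\pi)=\Omega(m\log m)\quad\text{with probability }1-o(1).\tag{2}$$

## 5. On efficiently computable lower bounds

In this section we study how much of (2) a small circuit can certify. A *lower bound of size $S$ on $[m]$* is a Boolean circuit with at most $S$ gates that maps every permutation $\pi$ of $[m]$ to an integer $A(\pi)$ with $0\le A(\pi)\le c(\pi)$. Let $\lambda(m,S)$ be the largest mean of such a lower bound on a uniform permutation, the zero function being always allowed. For real $m\ge1$, set

$$v(m,S)=\max_{1\le m'\le m}\frac{\lambda(m',S)}{m'},$$

where $m'$ ranges over the integers. The function $v$ is nondecreasing in both arguments, and $v(m,S)\le C_0\log m$.

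We first show that several independent permutations are essentially no easier to certify together than separately.

**Proposition 3.** *Let $m_1+\dots+m_s\le U$, with $U\ge2$. Let $B$ be a circuit of size $S$ that maps tuples $(\varphi_1,\dots,\varphi_s)$ of permutations of $[m_1],\dots,[m_s]$ to integers in $[0,U^2]$. Suppose that $B(\varphi_1,\dots,\varphi_s)\le K+\sum_ic(\varphi_i)$ for all tuples. Then, for independent uniform inputs,*

$$\mathbb E B\le K+4s+\sum_{i=1}^s\lambda\big(m_i,S\,U^{O(1)}\big).$$

**Proof.** We choose permutations $\varphi_1^*,\dots,\varphi_s^*$ in this order. Given the first $i-1$ of them, define
$$h_i(\varphi)=\mathbb E\,B(\varphi_1^*,\dots,\varphi_{i-1}^*,\varphi,\varphi_{i+1},\dots,\varphi_s),$$
where the last $s-i$ arguments are independent and uniform. Let $\varphi_i^*$ maximize $h_i-c$, and let $z_i$ be the maximum. Then $h_i-z_i\le c$ everywhere.

We have $\mathbb Eh_1=\mathbb EB$ and $h_i(\varphi_i^*)=\mathbb Eh_{i+1}$ for $i<s$. Hence the following sum telescopes:

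$$\sum_{i}(\mathbb Eh_i-z_i)=\mathbb EB-B(\varphi_1^*,\dots,\varphi_s^*)+\sum_ic(\varphi_i^*)\ge\mathbb EB-K.\tag{3}$$

By Hoeffding's inequality and a union bound over the $m_i!$ values of $\varphi$, some fixed sample of $O(U^6)$ values of the last $s-i$ arguments gives an empirical mean $\tilde h_i$ with $|\tilde h_i-h_i|\le1$ everywhere. Define
$$A_i=\max\{0,\ \lfloor\tilde h_i\rfloor-\lceil z_i\rceil-1\}.$$
This function has a circuit of size $S\,U^{O(1)}$, and it satisfies $0\le A_i\le c$ and $A_i\ge h_i-z_i-4$. The claim now follows from (3). $\square$

From now on, $k,Q,\gamma$ are fixed. Implicit constants may depend on them, but not on $m$ or $S$. We set $H=\mathcal H(Q)$, so that $1\le H<k$. For a large integer $m$, define

$$M=\lfloor m/k\rfloor,\qquad q=\lceil M^{1/(1+\gamma/2)}\rceil,\qquad r=kq,\qquad w=\left\lfloor \frac{\log(M/q)}{k}\right\rfloor.$$

With $\beta=\gamma/((2+\gamma)k)$, these numbers satisfy

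$$w=(\beta+o(1))\log m,\qquad q\,2^{kw}\le M,\qquad r^{1+\gamma}\ge Mq^{\gamma/2},\qquad r\ge\sqrt m.\tag{4}$$

We need a version of the CSP whose signs have $w$ bits. A *wide instance* has $M$ constraints. Constraint $u$ has independent uniform indices $i_1(u),\dots,i_k(u)\in[q]$ and signs $s_1(u),\dots,s_k(u)\in\{0,1\}^w$. In the null case, the signs are independent and uniform. In the planted case,

$$s_j(u)=x_{j,i_j(u)}+\mu_j(u),\tag{5}$$

with bitwise addition modulo two. Here the words $x_{j,i}\in\{0,1\}^w$ are independent and uniform. The masks $\mu(u)=(\mu_1(u),\dots,\mu_k(u))$ are independent with law $Q^w$, i.e., each of the $w$ bit positions is drawn independently from $Q$.

**Proposition 4.** *For large $m$, if a circuit of size $S$ has advantage at least $1/\log m$ on wide instances, then the planted CSP is not $S\,m^{O(1)}$-hard at $r$.*

**Proof.** We use a standard hybrid argument [3]. Change the $w$ bit positions from null to planted one at a time. One of these changes alters the acceptance probability by at least $1/(w\log m)\ge1/\log^2m$. The other positions can be generated from the indices and from independent randomness. This gives a circuit of size $S+m^{O(1)}$ with advantage at least $1/\log^2m$ on *narrow* instances, defined as wide instances with one-bit signs.

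Now take an instance of the original problem, and divide its $r$ variables into $k$ fixed parts of size $q$. Keep the constraints whose $j$-th variable lies in part $j$ for every $j$. Each constraint is kept with probability at least $k^{-k}$. By (4), with probability $1-o(1)$ we can form $\lceil\log^5m\rceil$ disjoint groups of $M$ kept constraints.

For each group, draw a fresh uniform $y\in\{0,1\}^r$ and add $y_i$ to every sign of variable $i$. The groups become independent narrow instances, all null or all planted. Run the circuit on each group, and compare the fraction of acceptances with the midpoint of its two acceptance probabilities. By Hoeffding's inequality, this test has advantage $1-o(1)$. $\square$

The next proposition is the core of the argument. It converts the entropy deficit $k-H$, which is the divergence of $Q$ from the uniform distribution, into a saving of NNI moves.

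**Proposition 5.** *There are constants $C_1$ and $\alpha_1,\alpha_2,\alpha_3\in(0,1)$ with*

$$\frac{\alpha_1}{k}+\alpha_2+\alpha_3<1\tag{6}$$

*such that the following holds for all large $m$ and all $S\ge1$. Let $S'=S\,m^{C_1}$. If the planted CSP is $S'$-hard at every $r\ge\sqrt m$, then*

$$\frac{\lambda(m,S)}m\le\frac1k\,v(m^{\alpha_1},S')+v(m^{\alpha_2},S')+v(m^{\alpha_3},S')+C_1.\tag{7}$$

**Proof.** Let $A$ be a lower bound attaining $\lambda(m,S)$. Set $\eta=(k-H)/(10k)$ and

$$b_1=\lceil2^{(H+2\eta)w}\rceil,\qquad b_2=M\,2^{-(H-2\eta)w},\qquad b_3=\lceil2^{(H-1+2\eta)w}\rceil.$$

*Step 1: from an instance to a permutation.* Given a wide instance, call $(i_j(u),s_j(u))$ the *$j$-th key* of constraint $u$. Let *list $0$* contain the constraints in their original order. For $j\in[k]$, let *list $j$* contain them sorted by their $j$-th keys, with ties broken uniformly and independently. Let $\pi_j(u)$ be the position of $u$ in list $j$.

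Cut $[m]$ into $k$ segments of length $M$ and $m-kM<k$ singletons. Let $\sigma$ be an independent uniform shuffle of these segments, and set
$$\Pi=\sigma\,(\pi_1\oplus\dots\oplus\pi_k\oplus\mathrm{id}).$$
In the null case the $\pi_j$ are independent and uniform, so $\Pi$ is a uniform permutation of $[m]$.

Consider the test that accepts when $A(\Pi)$ exceeds a uniform threshold in $[0,C_0m\log m]$. By Proposition 4, its advantage is less than $1/\log m$ if $C_1$ is large enough. Therefore

$$\lambda(m,S)\le\mathbb E_{\rm planted}\,A(\Pi)+C_0m.\tag{8}$$

The rest of the proof concerns the planted case. It uses the hidden masks, but only to bound the right-hand side of (8).

*Step 2: factoring the permutations.* Cut list $0$ into *blocks* of length $b_1$, the last one possibly shorter. In each list $j\ge1$, cut every maximal interval of constant $j$-th key into blocks of length $b_3$, again with the last one possibly shorter. Let $Z$ record

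- the words $x_{j,i}$ and the shuffle $\sigma$;
- for each $j\in[k]$, the nondecreasing sequence $\ell_j$ of $j$-th keys along list $j$;
- the multiset of masks in each block of each of the $k+1$ lists.

Fix a total order on masks. For each block, choose uniformly and independently one of the permutations that sort it by mask. For $j=0,\dots,k$, let $G_j$ be the direct sum of these permutations over the blocks of list $j$.

After $G_j$ is applied, the sequence of masks in list $j$ depends only on $Z$. It consists of *runs*, i.e., maximal intervals of constant mask within a block. Let $R_j$ be the stable sort of this sequence by mask. It depends only on $Z$, and it only reorders runs.

After $R_jG_j$ is applied, all $k+1$ lists display the same sorted sequence of masks. Call its maximal constant intervals *classes*. For $j\in[k]$, the permutation $F_j=R_jG_j\pi_j(R_0G_0)^{-1}$ maps each class to itself, so it is a direct sum with one summand per class. We obtain

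$$\pi_j=G_j^{-1}R_j^{-1}F_j\,R_0\,G_0\qquad(j\in[k]).\tag{9}$$

*Step 3: the law of the summands.* We claim that, conditionally on $Z$, the summands of $G_0,\dots,G_k,F_1,\dots,F_k$ are independent and uniform.

Describe an outcome by $x$, $\sigma$, the masks, the $\pi_j$, the $\ell_j$ and the $G_j$. The keys of $u$ are then $\ell_j(\pi_j(u))$. Suppose that the outcome satisfies (5) and that each $G_j$ sorts its blocks. Then its probability is

$$\Pr(x)\Pr(\sigma)\;q^{-kM}\prod_{u=1}^MQ^w(\mu(u))\ \prod_{j=1}^k\prod_{\text{keys }y}\frac1{|\ell_j^{-1}(y)|!}\ \prod_{\text{runs }I}\frac1{|I|!}.$$

The last two factors account for the tie-breaking in Steps 1 and 2, respectively. This expression depends only on $Z$.

Now fix a value of $Z$ of positive probability, and choose all summands arbitrarily. Then $Z$ and $G_0$ determine the mask of every constraint, and (9) determines the $\pi_j$. By construction, $G_j$ takes the masks of list $j$ to the block-sorted sequence prescribed by $Z$. Hence every block has the prescribed multiset and is sorted by $G_j$.

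Condition (5) also holds. Indeed, for $j\ge1$ the $j$-th key is constant on each block of list $j$, and every mask in the multiset of that block is compatible with this key, because $Z$ has positive probability. Thus the tuples of summands correspond bijectively to the outcomes with this value of $Z$. These outcomes are equally likely, which proves the claim.

*Step 4: the cost.* Let $N_1$ be the total number of runs, and let $N_2$ be the number of constraints in classes longer than $b_2$. Both are determined by $Z$.

By Proposition 2, the shuffle $\sigma$ costs $O(m)$ and each $R_j$ costs $O(m+N_1\log m)$. The factor $G_0$ in (9) is the same for all $j$, so by Property 5 *we pay for it only once*. Hence, for every choice of the summands,

$$A(\Pi)\le c(\Pi)\le O(m+N_1\log m)+\sum_{\varphi}c(\varphi),$$

where $\varphi$ ranges over the summands of $G_0,\dots,G_k,F_1,\dots,F_k$, each counted once. Their lengths sum to $(2k+1)M\le3m$.

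For fixed $Z$, the value $A(\Pi)$ is computed from the summands by a circuit of size $S+m^{O(1)}$. By Step 3, we may apply Proposition 3 with $U=3m$. For the classes longer than $b_2$ we use the trivial bound $\lambda(m',S')\le C_0m'\log m$. For large enough $C_1$, this gives

$$\mathbb E[A(\Pi)\mid Z]\le M\,v(b_1,S')+kM\,v(b_2,S')+kM\,v(b_3,S')+O\big(m+(N_1+N_2)\log m\big).\tag{10}$$

*Step 5: counting runs and long classes.* Call a mask $\mu$ *typical* if
$$2^{-(H+\eta)w}\le Q^w(\mu)\le2^{-(H-\eta)w}.$$
By Chebyshev's inequality, a random mask is atypical with probability $O(1/w)$. So atypical masks contribute $O(m/\log m)$ to $\mathbb EN_1$ and to $\mathbb EN_2$.

There are at most $2^{(H+\eta)w}$ typical masks. Since $\mu_j$ is uniform on $\{0,1\}^w$, at most $2^{(H-1+\eta)w}$ of them have a prescribed value of $\mu_j$. By (5), all masks in a block of list $j\ge1$ have the same $\mu_j$. This list has at most $M/b_3+q2^w$ blocks. Its number of runs with a typical mask is therefore at most

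$$\Big(\frac M{b_3}+q2^w\Big)2^{(H-1+\eta)w}\le 2M\,2^{-\eta w},$$

where we used (4) and $H+2\eta\le k$. For list $0$, the corresponding number is at most $(M/b_1+1)2^{(H+\eta)w}\le2M2^{-\eta w}$.

Given that a constraint has a typical mask, the expected length of its class is at most $1+M2^{-(H-\eta)w}\le2M2^{-(H-\eta)w}$. By Markov's inequality, this class is longer than $b_2$ with probability at most $2\cdot2^{-\eta w}$. Altogether,

$$\mathbb E(N_1+N_2)=O(m/\log m).\tag{11}$$

*Step 6: the exponents.* By (4), the ratios $\log b_i/\log m$ converge to
$$a_1=(H+2\eta)\beta,\qquad a_2=1-(H-2\eta)\beta,\qquad a_3=(H-1+2\eta)\beta.$$
These limits lie in $(0,1)$, and

$$\frac{a_1}k+a_2+a_3=1-\beta\Big(\frac{k-H}k-\Big(4+\frac2k\Big)\eta\Big)\le1-\beta\,\frac{k-H}{2k}<1.$$

Choose each $\alpha_i\in(a_i,1)$ close enough to $a_i$ for (6) to hold. Then $b_i\le m^{\alpha_i}$ for large $m$, and (7) follows from (8), (10) and (11). $\square$

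## 6. On the approximability of the NNI distance

We now solve the recurrence (7). By (6) and continuity, we can fix $\theta\in(0,1)$ such that

$$\xi=\frac{\alpha_1^{1-\theta}}k+\alpha_2^{1-\theta}+\alpha_3^{1-\theta}<1.$$

Set $\alpha=\max_i\alpha_i$ and $C_2=\max\{C_0,\ C_1/(1-\xi)\}$.

**Proposition 6.** *Let $m_0$ be sufficiently large, let $N\ge m_0$, and let $J$ be the least nonnegative integer with $\alpha^J\log N\le\log m_0$. If the planted CSP is $S\,N^{C_1J}$-hard at every $r\ge\sqrt{m_0}$, then*

$$v(N,S)\le C_2(\log m_0)^\theta(\log N)^{1-\theta}.$$

**Proof.** Let $f(m)=C_2(\log m_0)^\theta(\log m)^{1-\theta}$ and $S_j=S\,N^{C_1(J-j)}$. We prove by induction on $j=0,\dots,J$ that $v(m,S_j)\le f(m)$ whenever $1\le m\le N$ and $\alpha^j\log m\le\log m_0$.

For $m\le m_0$ we have $v(m,S_j)\le C_0\log m\le f(m)$, which settles $j=0$. Let $j\ge1$. Since $f$ is nondecreasing, it suffices to bound $\lambda(m,S_j)/m$ for the integers $m>m_0$ in the stated range. We have $S_jm^{C_1}\le S_{j-1}\le S_0$, so Proposition 5 applies. The induction hypothesis covers the three arguments $m^{\alpha_i}$, and we get

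$$\frac{\lambda(m,S_j)}m\le\frac{f(m^{\alpha_1})}k+f(m^{\alpha_2})+f(m^{\alpha_3})+C_1=\xi f(m)+C_1\le f(m).$$

The case $j=J$, $m=N$ is the claim. $\square$

An algorithm *has ratio $\rho(n)$* if, on any two phylogenies of $n$ taxa, it outputs a number $\tilde d$ with $d\le\tilde d\le\rho(n)\,d$. It may be randomized, with success probability at least $2/3$. We can now state the main result.

**Theorem 1.** *Suppose that a polynomial-time algorithm approximates the NNI distance with ratio $\rho(n)$, even if only on pairs of caterpillars.*

1. *Under Hypothesis 1, $\rho(n)\to\infty$.*
2. *Under Hypothesis 2, $\rho(n)\ge(\log n)^{\varepsilon}$ for all large $n$, where $\varepsilon>0$ depends only on the parameters of the hypothesis.*

*The same statements hold with $\Delta$ in place of $d$.*

**Proof.** Let $N=n-1$. Take the median of polynomially many runs and fix the random bits [3]. This gives a polynomial-size circuit that computes a valid estimate $\tilde d$ of $c(\pi)$ for every permutation $\pi$ of $[N]$. Then $\lfloor\tilde d/\lceil\rho(n)\rceil\rfloor$ is a lower bound of size $S=N^{O(1)}$, and it is at least $c(\pi)/\lceil\rho(n)\rceil-1$. By (2),
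$$v(N,S)\ge\frac{\Omega(\log N)}{\rho(n)}-\frac1N.$$
Thus, whenever Proposition 6 applies,

$$\rho(n)\ge C_3\Big(\frac{\log N}{\log m_0}\Big)^{\theta},\tag{12}$$

where $C_3>0$ depends only on $k,Q,\gamma$.

Assume Hypothesis 1. Fix $\delta\in(0,1)$ and set $m_0=N^\delta$. Then $J$ is a constant, so $S\,N^{C_1J}$ is bounded by a fixed polynomial in $r$ for all $r\ge\sqrt{m_0}$. Hence Proposition 6 applies for large $N$, and (12) gives $\rho(n)\ge C_3\delta^{-\theta}$. Since $\delta$ is arbitrary, $\rho(n)\to\infty$.

Assume Hypothesis 2. Fix $\delta>0$ with $(1-\delta)(1+a)>1$, and set $\log m_0=(\log N)^{1-\delta}$. Then $J=O(\log\log N)$, so
$$\log\big(S\,N^{C_1J}\big)=O(\log N\log\log N)=o\big((\log\sqrt{m_0})^{1+a}\big).$$
Proposition 6 applies again, and (12) gives $\rho(n)\ge C_3(\log N)^{\delta\theta}$. We may take $\varepsilon=\delta\theta/2$.

Finally, by Proposition 1, multiplying an estimate of $\Delta$ with ratio $\rho(n)$ by $21$ gives an estimate of $d$ with ratio $21\rho(n)$. The same conclusions follow. $\square$

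## 7. On the tightness of the logarithmic ratio

Theorem 1 leaves a gap between $(\log n)^\varepsilon$ and the ratio $O(\log n)$ of [12]. We have not been able to close it under Hypothesis 2. In this section we record what any asymptotic improvement of that ratio would imply.

Fix $k$, let $b$ be large, and set $M=\lceil b\log b\rceil$. Call a sequence $y_1,\dots,y_M$ of permutations of $[b]$ *$k$-generated* if there are permutations $g_1,\dots,g_b$ of $[b]$ such that each $y_u$ is a product of $k$ of them, repetitions being allowed.

**Proposition 7.** *Suppose that a deterministic polynomial-time algorithm approximates the NNI distance with ratio $o(\log n)$. Then, for every fixed $k$, there is a polynomial-time test that accepts every $k$-generated sequence and rejects a uniformly random sequence with probability $1-o(1)$.*

**Proof.** Let $Y=y_1\oplus\dots\oplus y_M$ and $m=Mb$. If the sequence is $k$-generated, then $Y$ is a product of $k$ direct sums whose summands belong to $\{g_1,\dots,g_b\}$.

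To perform one of these direct sums, reorder the $M$ segments so that those with the same summand are adjacent. Apply Property 5 of Proposition 2 to each group, and restore the order of the segments. The cost is
$$O(m+M\log M)+\sum_{i=1}^bc(g_i)=O(m+b^2\log b)=O(m).$$
Hence $c(Y)=O(km)$, and the algorithm returns $o(m\log m)$.

For a uniformly random sequence, $Y$ is uniform on $(b!)^M=2^{\Omega(m\log m)}$ permutations. By (2), the algorithm returns $\Omega(m\log m)$ with probability $1-o(1)$. The test compares the output with a sufficiently small constant multiple of $m\log m$, and it accepts all inputs for the finitely many small values of $b$. $\square$

Thus, if no such test exists for some fixed $k$, the ratio of Li, Tromp and Zhang cannot be improved to $o(\log n)$ by a deterministic polynomial-time algorithm. We know of no reduction to this problem from a standard one, and Theorem 1 does not depend on it.
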